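\documentclass[11pt]{article}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{a4wide}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\LD}{\mathord{\backslash}}
\newcommand{\RD}{\mathord{/}}
\newcommand{\PR}{\bullet}
\newcommand{\LDI}{\LD\!\!\LD}
\newcommand{\RDI}{\RD\!\!\RD}
\newcommand{\sT}{\mathsf{t}}
\newcommand{\sF}{\mathsf{f}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\MU}{\mu\mathit{DFNL}}
\newcommand{\ID}{\mathit{IDFNL}}
\newcommand{\PS}{\textup{PSPACE}}
\newcommand{\EX}{\textup{EXPTIME}}
\newcommand{\Cf}{\mathit{Cf}}
\newcommand{\eps}{\varepsilon}

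\begin{document}
\title{Iterative division and other fixed points in the Distributive Full Non-associative Lambek Calculus:\\ completeness and complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sedl\'ar axiomatized the Distributive Full Non-associative Lambek Calculus with iterative division and proved it decidable. We show that this logic is \PS-complete and has finite tree countermodels, and that the same holds for a larger language of regular iteration operators. Weak commutativity leaves the complexity unchanged, whereas weak contraction makes the logic \EX-complete. We also extend completeness and the finite model property to consequence from finitely many hypotheses in the negation-free language with nested least and greatest fixed points, subject to a polarity condition on recursion. Both fail without that condition.
\end{abstract}

\section{Introduction}
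In the Lambek Calculus \cite{Lambek1958,Lambek1961}, a resource has type $A \LD B$ if supplying it with one input of type $A$ on the left can only produce results of type $B$. Sedl\'ar \cite{Sedlar2020} introduced the iterative division $A \LDI B$, which makes the same guarantee for any positive number of consecutive inputs, and its mirror image $B \RDI A$. He added the two operators to the Distributive Full Non-associative Lambek Calculus, DFNL, and proved that the resulting system $\ID$ is weakly complete for ternary relational frames and decidable.

His theorem leaves two questions open. The first is how hard the decision problem is. The countermodels of \cite{Sedlar2020} have exponential size, which places validity in coNEXPTIME, and general results on guarded logics \cite{Gradel1999} improve this to \EX. The latter bound might be expected to be exact, because the axioms of $\ID$ closely follow those of Propositional Dynamic Logic, PDL, which is \EX-complete. The second question is which other forms of iteration can be axiomatized over DFNL, where Boolean negation is not available. There are many candidates.

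\begin{example}\label{ex: mixed}
Suppose that modifiers of type $A$ may be attached to a phrase on either side and in any order. The phrases that have type $B$ and keep it throughout this process form the greatest fixed point $\nu x.(B \land A \LD x \land x \RD A)$. The phrases that the process can produce from one of type $B$ form the least fixed point $\mu x.(B \lor A \PR x \lor x \PR A)$.
\end{example}

\begin{example}\label{ex: plus}
The resources assembled from parts of type $A$, with arbitrary bracketing, form the least fixed point $\mu x.(A \lor x \PR x)$. This is a non-associative Kleene plus. Here, in contrast to Example \ref{ex: mixed}, the recursion branches.
\end{example}

We answer the first question exactly: \emph{$\ID$ is \PS-complete} (Theorem \ref{thm: pspace}). The upper bound covers all \emph{regular} formulas, which are, roughly, those whose recursion does not branch, passes only through products or only through numerators, and uses $\mu$ in the first case and $\nu$ in the second. These include the operators of Example \ref{ex: mixed} and the iterative products asked about in \cite{Sedlar2020}. The proof separates the formulas that a state must verify from those that it must falsify, and shows that the two groups can pass requirements to neighbouring states only in a limited way. As a result, a countermodel can be arranged as a finite tree consisting of long chains that are nested to polynomial depth. We also determine the complexity of the two axiomatic extensions shown there to be decidable. With weak commutativity the logic remains \PS-complete, and with weak contraction it is \EX-complete. Adding one suitable branching connective to $\ID$ also makes it \EX-complete (Theorem \ref{thm: exp}).

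As to the second question, we add to DFNL the usual axioms and induction rules for least and greatest fixed points. We prove completeness and the finite model property for \emph{tame} consequence problems with finitely many hypotheses (Theorem \ref{thm: completeness}). Tameness requires that a least fixed point which a countermodel has to verify does not recur through a division, and that a greatest fixed point which it has to falsify does not recur through a product or a denominator. Branching, nesting and alternation of fixed points are allowed. Derivations can be kept within any fragment closed under the basic connectives, subformulas and substitution, so Sedl\'ar's theorem is a special case. Neither half of the tameness condition can be dropped.

Section \ref{sec: models} introduces the semantics and the syntactic conditions. Section \ref{sec: comp} proves completeness, Section \ref{sec: complexity} proves the complexity bounds, and Section \ref{sec: conclusion} lists some remaining problems.

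\textit{Related work.} Shkatov and Van Alten \cite{Shkatov2019} proved that the universal theory of the algebras of DFNL is \EX-complete; see P{\l}aczek \cite{Placzek2025} for the Boolean and Heyting versions. These results concern reasoning from hypotheses and do not involve iteration. Kuznetsov and Ryzhkova \cite{Kuznetsov2020} studied iterative division in the associative calculus with meet, where derivability is $\Pi^0_1$-complete; see also \cite{Kuznetsov2023}. Our fixed point rules are Kozen's \cite{Kozen1983}. They were proved complete for the modal $\mu$-calculus by Walukiewicz \cite{Walukiewicz2000} and for disjunctive flat connectives with converse by Enqvist \cite{Enqvist2018}, in both cases in the presence of Boolean negation. The closest precedent for our completeness proof is the filtration argument of Rooduijn and Venema \cite{Rooduijn2021} for the continuous modal $\mu$-calculus. We combine its idea with the finite algebras used for DFNL in \cite{Buszkowski2009,Hanikova2014}. The lower bounds adapt the classical encodings of computations in \cite{Meyer1972,Fischer1979}. A drop from \EX\ to \PS\ is also known for the universal fragment of CTL \cite{Kupferman2000}. In our setting, however, universal and existential operators may be nested freely.

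\section{Relational models and fixed points}\label{sec: models}

The language $\cL_0$ is built from variables using $\top, \bot, \land, \lor, \PR, \LD, \RD$. The last three connectives bind more strongly than $\land$ and $\lor$. In $A \LD B$ and $B \RD A$ we call $A$ the \emph{denominator} and $B$ the \emph{numerator}. The language $\cL_\mu$ also allows $\mu x.A$ and $\nu x.A$, provided that each free occurrence of $x$ in $A$ lies within an even number of denominators. We identify formulas that differ by a renaming of bound variables, and write $A[x := B]$ for capture-free substitution.

A \emph{frame} \cite{Dosen1992} consists of a non-empty set $S$ of states and a relation $R \subseteq S^3$. It is \emph{commutative} if $Rstu$ implies $Rtsu$, and \emph{reflexive} if $Rsss$ for all $s$. A \emph{model} adds a valuation of the variables by subsets of $S$. The truth set of a formula is computed by reading the lattice connectives set-theoretically, reading $\mu$ and $\nu$ as least and greatest fixed points, and putting
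\begin{align*}
X \PR Y &= \{ u \mid \exists s, t\, (Rstu \text{ and } s \in X \text{ and } t \in Y) \},\\
X \LD Z &= \{ t \mid \forall s, u\, (Rstu \text{ and } s \in X \Rightarrow u \in Z) \},\\
Z \RD Y &= \{ s \mid \forall t, u\, (Rstu \text{ and } t \in Y \Rightarrow u \in Z) \}.
\end{align*}
We write $s \vDash A$ if $s$ is in the truth set of $A$. A sequent $A \vdash B$ \emph{holds} in a model if the truth set of $A$ is included in that of $B$. It is \emph{valid} over a class of frames if it holds in all models on these frames. The default class is that of all frames.

For $x$ not free in $A$ or $B$, put
\[
A \LDI B := \nu x.(A \LD B \land A \LD x), \qquad B \RDI A := \nu x.(B \RD A \land x \RD A).
\]
Thus $s_0 \vDash A \LDI B$ iff $s_k \vDash B$ whenever $k \geq 1$ and there are $t_1, \ldots, t_k$ satisfying $A$ with $R t_i s_{i-1} s_i$ for $1 \leq i \leq k$. This is the semantics of \cite{Sedlar2020}. The extension of $\cL_0$ by $\LDI$ and $\RDI$ is called $\cL_1$.

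A \emph{fragment} is a subset of $\cL_\mu$ that contains the variables and is closed under the connectives of $\cL_0$, under subformulas, and under substitution of its members for free variables. Both $\cL_1$ and $\cL_\mu$ are fragments, and so is the following language between them.

\begin{definition}[Regular formulas]
$\cL_{reg}$ is the smallest set that contains the variables, is closed under the connectives of $\cL_0$, and contains, for each set $X$ of variables, all formulas with no free variable in $X$ generated by one of the grammars
\begin{align*}
E &::= x \mid C \mid E \lor E \mid C \land E \mid C \PR E \mid E \PR C \mid \mu x.E,\\
E &::= x \mid C \mid E \land E \mid C \lor E \mid C \LD E \mid E \RD C \mid \nu x.E.
\end{align*}
Here $x$ ranges over $X$, and $C$ ranges over members of $\cL_{reg}$ with no free variable in $X$.
\end{definition}

\begin{remark}
The regular formulas $A \odot_l B := \mu x.(A \PR B \lor A \PR x)$ and $B \odot_r A := \mu x.(B \PR A \lor x \PR A)$ are iterative products. In any model, $A \odot_l B \vdash C$ holds iff $B \vdash A \LDI C$ does, and $B \odot_r A \vdash C$ holds iff $B \vdash C \RDI A$ does. As suspected in \cite{Sedlar2020}, no single product has both iterative divisions as its residuals. Otherwise $B \vdash A \LDI C$ would be equivalent to $A \vdash C \RDI B$. For $D = p \LDI r \land q \LDI r$ this would give $p \lor q \vdash r \RDI D$, and hence the invalid sequent $D \vdash (p \lor q) \LDI r$.
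\end{remark}

A \emph{problem} is a pair $\langle H, A \vdash B \rangle$, where $H$ is a finite set of sequents, the \emph{hypotheses}. A sequent is regarded as a problem with $H = \emptyset$. We assume that no variable of a problem is bound twice, or is both bound and free.

The \emph{nodes} of a problem are its occurrences of subformulas. They form a directed graph. There are edges from each node to its immediate subformulas, and from each occurrence of a bound variable back to its \emph{binder}, the node $\mu x.E$ or $\nu x.E$ that binds it. Each node has a \emph{sign}, $\sT$ or $\sF$. The root $A$ has sign $\sT$ and the root $B$ has sign $\sF$. In a hypothesis $C \vdash D$, the root $C$ has sign $\sF$ and the root $D$ has sign $\sT$. Signs are inherited by immediate subformulas, except that they are reversed at denominators. In particular, a bound variable has the sign of its binder. We classify nodes by their sign and main connective:
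\begin{center}
\begin{tabular}{l|cc}
 & sign $\sT$ & sign $\sF$ \\ \hline
conjunctive & $\land$, $\top$ & $\lor$, $\bot$ \\
disjunctive & $\lor$, $\bot$ & $\land$, $\top$ \\
existential & $\PR$ & $\LD$, $\RD$ \\
universal & $\LD$, $\RD$ & $\PR$ \\
eventuality & $\mu$ & $\nu$ \\
invariant & $\nu$ & $\mu$
\end{tabular}
\end{center}
Binders and bound variables also count as conjunctive. Existential and universal nodes are called \emph{modal}.

\begin{definition}[Tame problems]
The \emph{loop} of a binder $b$ is the set of nodes in the subtree of $b$ from which $b$ can be reached without leaving that subtree. It includes $b$. A problem is \emph{tame} if no loop of an eventuality contains a universal node.
\end{definition}

An edge from a $\sT$-node to an $\sF$-node starts at a universal node. Hence the sign is constant on a loop without universal nodes. In a tame problem, therefore, the loop of an eventuality $\mu x.E$ consists of $\sT$-nodes and contains no division. The loop of an eventuality $\nu x.E$ consists of $\sF$-nodes and contains no product, and the denominators of its divisions lie outside it.

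\begin{definition}[Linear sequents]\label{def: linear}
A \emph{cluster} is a strongly connected component of the graph, possibly a single node. It is \emph{existential} if it contains an existential node or an eventuality. A sequent is \emph{linear} if, for each existential cluster $K$,
\begin{itemize}
\item[(a)] $K$ contains no universal node and no invariant;
\item[(b)] each conjunctive or existential node of $K$ has at most one successor in $K$.
\end{itemize}
\end{definition}

\begin{proposition}\label{prop: regular}
Linear sequents are tame. Sequents of $\cL_{reg}$ are linear, and problems in $\cL_{reg}$ are tame.
\end{proposition}
\begin{proof}
A loop is contained in a cluster, so condition (a) implies tameness. In a regular formula, a cluster with more than one node lies within an expression of one of the two grammars, outside the parameters $C$, and has constant sign. For the first grammar with sign $\sT$, and for the second with sign $\sF$, conditions (a) and (b) can be read off the grammar. In the other two cases the cluster is not existential. Clusters with one node satisfy the conditions trivially.
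\end{proof}

\section{Completeness and decidability}\label{sec: comp}

The system $\MU$ consists of the following axioms and rules. The first two groups make up DFNL.
\begin{description}
\item[Distributive lattice axioms and rules]
\begin{gather*}
A \vdash A \qquad A \vdash \top \qquad \bot \vdash A \qquad A_1 \land A_2 \vdash A_i \qquad A_i \vdash A_1 \lor A_2\\
A \land (B \lor C) \vdash (A \land B) \lor (A \land C)\\[1mm]
\frac{A \vdash B \quad A \vdash C}{A \vdash B \land C} \qquad
\frac{A \vdash C \quad B \vdash C}{A \lor B \vdash C} \qquad
\frac{A \vdash B \quad B \vdash C}{A \vdash C}
\end{gather*}
\item[Residuation rules] Each of $A \PR B \vdash C$, \ $B \vdash A \LD C$ and $A \vdash C \RD B$ may be inferred from any other.
\item[Fixed point axioms and rules]
\begin{gather*}
A[x := \mu x.A] \vdash \mu x.A \qquad\qquad \nu x.A \vdash A[x := \nu x.A]\\[1mm]
\frac{A[x := B] \vdash B}{\mu x.A \vdash B} \qquad\qquad \frac{B \vdash A[x := B]}{B \vdash \nu x.A}
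\end{gather*}
\end{description}
We also consider the schemes of \emph{weak commutativity}, $A \PR B \vdash B \PR A$, and \emph{weak contraction}, $A \land A \LD B \vdash B$. Let $\Xi$ be a set of such schemes, possibly empty. A \emph{$\Xi$-frame} is a frame that is commutative if $\Xi$ contains the first scheme and reflexive if $\Xi$ contains the second.

Fix $\Xi$, a fragment $\cL$, and a tame problem $\langle H, A \vdash B \rangle$ in $\cL$ with $n$ nodes. Until Theorem \ref{thm: completeness}, ``derivable'' means derivable from $H$ in $\MU + \Xi$ using only formulas of $\cL$. Substitution into hypotheses is not allowed.

\begin{lemma}\label{lem: mono}
Let $E \in \cL$ and let $\sigma, \tau$ be substitutions with values in $\cL$. Suppose that $\sigma(p) \vdash \tau(p)$ is derivable whenever $p$ has a free occurrence in $E$ within an even number of denominators, and that $\tau(p) \vdash \sigma(p)$ is derivable whenever it has one within an odd number. Then $E\sigma \vdash E\tau$ is derivable.
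\end{lemma}
\begin{proof}
Induction on $E$. The monotonicity rules for the connectives of $\cL_0$ are derivable in DFNL. If $E = \mu x.G$, modify $\sigma$ and $\tau$ to $\sigma'$ and $\tau'$ by sending $x$ to $E\tau$. The induction hypothesis gives $G\sigma' \vdash G\tau'$, and $G\tau' \vdash E\tau$ is an axiom. The $\mu$-rule now gives $E\sigma \vdash E\tau$. The case of $\nu$ is dual.
\end{proof}

Let $\bA$ be the algebra of $\cL$-formulas modulo interderivability. It is a bounded distributive lattice with a residuated product. By Lemma \ref{lem: mono}, substitution defines a value $E^{\bA}(w)$ for each $E \in \cL$ and each assignment $w$ of elements of $\bA$ to the variables. Moreover, $(\mu x.G)^{\bA}(w)$ is the least prefixed point of the monotone map $a \mapsto G^{\bA}(w[x := a])$, and hence is a fixed point. The dual statement holds for $\nu$.

Let $v$ assign to each free variable of the problem its own class, and to each bound variable the value of its binder, working from the outermost binders inwards.

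\begin{definition}[Finite canonical algebra]
$\bD$ is the bounded sublattice of $\bA$ generated by the elements $o^{\bA}(v)$, where $o$ is a node. It is finite by distributivity. For $a \in \bA$, let $\overline{a}$ be the least element of $\bD$ above $a$, and $\underline{a}$ the greatest element of $\bD$ below $a$. The product and divisions of $\bD$ are
\[
a \PR' b = \overline{a \PR b}, \qquad a \LD' b = \underline{a \LD b}, \qquad b \RD' a = \underline{b \RD a}.
\]
\end{definition}

For $a, b, c \in \bD$ we have $a \PR' b \leq c$ iff $a \PR b \leq c$ iff $b \leq a \LD c$ iff $b \leq a \LD' c$, and likewise for $\RD'$. So $\bD$ is residuated. Since it is finite, every formula $E$ has a value $E^{\bD}(w)$ under each assignment $w$ into $\bD$, with fixed points computed in $\bD$. Note that $v$ maps the variables of the problem into $\bD$.

\begin{lemma}\label{lem: representation}
If $\bD$ has more than one element, then there is a $\Xi$-frame with at most $2^n$ states and an embedding of $\bD$ into its powerset that preserves the values of all formulas.
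\end{lemma}
\begin{proof}
Let $S$ be the set of join-irreducible elements of $\bD$. Each is a meet of generators, so $|S| \leq 2^n$. Put $Rstu$ iff $u \leq s \PR' t$, and $h(a) = \{ s \in S \mid s \leq a \}$. By distributivity the members of $S$ are join-prime and $h$ is an embedding of bounded lattices. The product $\PR'$ distributes over joins, so $h(a \PR' b) = h(a) \PR h(b)$. Next, $t \leq a \LD' b$ iff $s \PR' t \leq b$ for all $s \in h(a)$, which says that $t \in h(a) \LD h(b)$. The other division is symmetric. Fixed points are preserved because on both sides they are reached by finite iteration from the bottom or the top.

Weak commutativity makes $R$ commutative. Weak contraction gives $s \leq s \land s \LD (s \PR s) \leq s \PR s$, and hence $Rsss$.
\end{proof}

\begin{lemma}[Truth Lemma]\label{lem: truth}
If the node $o$ has sign $\sT$, then $o^{\bA}(v) \leq o^{\bD}(v)$. If it has sign $\sF$, then $o^{\bD}(v) \leq o^{\bA}(v)$.
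\end{lemma}
\begin{proof}
Induction on $o$. Variables and constants are immediate. If the arguments and the result of an operation of $\bA$ belong to $\bD$, then the corresponding operation of $\bD$ gives the same result. Together with monotonicity, this settles the binary connectives.

\underline{Invariants.} Let $o = \nu x.G$ have sign $\sT$. Then $v(x) = G^{\bA}(v) \leq G^{\bD}(v)$. So $v(x)$ is a postfixed point in $\bD$, and $o^{\bA}(v) = v(x) \leq o^{\bD}(v)$. The case of $\mu x.G$ with sign $\sF$ is dual.

\underline{Eventualities of sign $\sT$.} Let $\Lambda$ be the loop of $o$, and let $X$ be the set of variables whose binders are in $\Lambda$. For an assignment $w$ into $\bA$, let $\overline{w}(y) = \overline{w(y)}$. We claim that
\begin{equation}\label{eq: upper}
E^{\bA}(w) \leq E^{\bD}(\overline{w})
\end{equation}
whenever $w$ agrees with $v$ outside $X$, and $E$ is a node of $\Lambda$ or an immediate subformula of one. Taking $E = o$ and $w = v$ then finishes this case. By tameness, all these nodes $E$ have sign $\sT$. We use an inner induction on $E$.

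If $E \notin \Lambda$, then no variable of $X$ is free in $E$, since otherwise $E$ would reach $\Lambda$ through that variable. So \eqref{eq: upper} is the outer induction hypothesis. Suppose that $E \in \Lambda$. Then $E$ is not a division. For variables, \eqref{eq: upper} says $w(y) \leq \overline{w(y)}$. For $\land$, $\lor$ and $\PR$ it follows from monotonicity and $a \PR b \leq a \PR' b$.

If $E = \mu y.G$, put $d = E^{\bD}(\overline{w})$. Then
\[
G^{\bA}(w[y := d]) \leq G^{\bD}(\overline{w}[y := d]) = d,
\]
and so $E^{\bA}(w) \leq d$. If $E = \nu y.G$, put $a = E^{\bA}(w)$. Then
\[
a = G^{\bA}(w[y := a]) \leq G^{\bD}(\overline{w}[y := \overline{a}]).
\]
The right-hand side belongs to $\bD$, so it lies above $\overline{a}$. Thus $\overline{a}$ is a postfixed point in $\bD$, and $a \leq \overline{a} \leq E^{\bD}(\overline{w})$.

\underline{Eventualities of sign $\sF$.} With the same notation, we show $E^{\bD}(\underline{w}) \leq E^{\bA}(w)$ for the nodes of $\Lambda$ and their immediate subformulas of sign $\sF$. Nodes outside $\Lambda$, variables, lattice connectives and binders are treated by the order duals of the arguments above. There are no products in $\Lambda$. If $E = C \LD G$ is in $\Lambda$, then $C$ is a $\sT$-node outside $\Lambda$. The outer induction hypothesis gives $C^{\bA}(w) = C^{\bA}(v) \leq C^{\bD}(v) = C^{\bD}(\underline{w})$. Therefore
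\[
E^{\bD}(\underline{w}) \leq C^{\bD}(\underline{w}) \LD G^{\bD}(\underline{w}) \leq C^{\bA}(w) \LD G^{\bA}(w) = E^{\bA}(w).
\]
The case $E = G \RD C$ is symmetric.
\end{proof}

\begin{theorem}\label{thm: completeness}
Let $\langle H, A \vdash B \rangle$ be a tame problem with $n$ nodes in a fragment $\cL$. The following are equivalent:
\begin{itemize}
\item[(a)] $A \vdash B$ is derivable from $H$ in $\MU + \Xi$ using only formulas of $\cL$;
\item[(b)] $A \vdash B$ holds in every model of $H$ on a $\Xi$-frame;
\item[(c)] $A \vdash B$ holds in every model of $H$ on a $\Xi$-frame with at most $2^n$ states.
\end{itemize}
\end{theorem}
\begin{proof}
In any model on a $\Xi$-frame, the axioms hold and the rules preserve holding. So (a) implies (b), which implies (c). Suppose that (a) fails, that is, $A^{\bA}(v) \not\leq B^{\bA}(v)$. By Lemma \ref{lem: truth}, $A^{\bD}(v) \not\leq B^{\bD}(v)$. For a hypothesis $C \vdash D$, the same lemma gives
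\[
C^{\bD}(v) \leq C^{\bA}(v) \leq D^{\bA}(v) \leq D^{\bD}(v).
\]
Lemma \ref{lem: representation} now provides a model refuting (c).
\end{proof}

\begin{remark}\label{rem: sedlar}
By Proposition \ref{prop: regular}, the theorem applies to all problems in $\cL_1$ and $\cL_{reg}$. For $\cL_1$ it yields the completeness of $\ID + \Xi$, now with hypotheses. Indeed, the $\nu$-axiom for $\LDI$ is an axiom of $\ID$. That system also has its converse, a monotonicity rule for $\LDI$, and the rule leading from $D \vdash A \LD D$ to $D \vdash A \LDI D$. To derive the $\nu$-rule, suppose that $C \vdash A \LD B \land A \LD C$. Then $C \vdash A \LD (B \land C)$, and the two rules give $B \land C \vdash A \LDI B$. Hence $C \vdash A \LD B \land A \LD (A \LDI B)$, and so $C \vdash A \LDI B$. The argument for $\RDI$ is symmetric.
\end{remark}

Tameness is needed both for completeness and for the finite model property. Item (c) below is a transcription of a standard example for fixed point logics with converse; see \cite{Enqvist2018}.

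\begin{proposition}\label{prop: limits}
Sequents (a) and (b) are valid but not provable in $\MU$. Sequent (c) is valid over finite frames but not over all frames.
\begin{itemize}
\item[(a)] $\big(\mu x.(p \lor \top \LD x)\big) \land q \land \top \LDI q \ \vdash\ \mu y.((p \land q) \lor \top \LD y)$
\item[(b)] $\nu x.((p \lor q) \land \top \PR x) \ \vdash\ \big(\nu y.(p \land \top \PR y)\big) \lor \mu z.(q \lor \top \PR z)$
\item[(c)] $\nu x.(\top \PR x \land \mu y.\top \LD y) \ \vdash\ \bot$
\end{itemize}
\end{proposition}
\begin{proof}
Draw an arrow from $s$ to $u$ if $Rtsu$ for some $t$. Sequent (a) says that if every infinite forward path meets $p$, and $q$ holds at all reachable states, then every such path meets $p \land q$. Sequent (b) holds because an infinite backward path within $p \lor q$ stays within $p$ or meets $q$. So both are valid.

Let $N = \mathbb{N} \cup \{\infty\}$, and put $f(0) = 0$, $f(k+1) = k$ and $f(\infty) = \infty$. Call a subset of $N$ closed if it is finite or contains $\infty$. The closed sets form a complete distributive lattice. Put $X \PR Y = f[Y]$ for $X \neq \emptyset$, and $\emptyset \PR Y = \emptyset$. This product is residuated: $X \LD Z$ is $f^{-1}[Z]$ if $X \neq \emptyset$ and $N$ otherwise, while $Z \RD Y$ is $N$ if $f[Y] \subseteq Z$ and $\emptyset$ otherwise. Hence $\MU$ is sound for this algebra, with fixed points computed in the lattice. Take $p = \{0\}$ and $q = \{\infty\}$. The value of $\mu x.(p \lor \top \LD x)$ is closed and includes $\mathbb{N}$, so it is $N$. The antecedent of (a) thus has value $\{\infty\}$, but its succedent has value $\emptyset$.

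For (b), use the lattice of complements of closed sets, with $f^{-1}[Y]$ in place of $f[Y]$. This product preserves arbitrary unions in each argument, so it is residuated. Take $p = N \setminus \{0\}$ and $q = \mathbb{N}$. The three fixed points in (b) have the values $N$, $\emptyset$ and $\mathbb{N}$, respectively.

The antecedent of (c) requires an infinite backward path none of whose states starts an infinite forward path. In a finite frame the backward path would contain a cycle, so this is impossible. It is possible on $\mathbb{N}$ with $R = \{ \langle 0, k+1, k \rangle \mid k \in \mathbb{N} \}$.
\end{proof}

Theorem \ref{thm: completeness} already implies that tame problems are decidable. A better bound, which does not need tameness, follows from a result of Gr\"adel and Walukiewicz \cite{Gradel1999}: for every fixed $k$, satisfiability is in \EX\ for sentences of guarded fixed point logic whose subformulas have at most $k$ free first-order variables.

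\begin{theorem}\label{thm: decidable}
For arbitrary problems in $\cL_\mu$, condition (b) of Theorem \ref{thm: completeness} is decidable in exponential time.
\end{theorem}
\begin{proof}
The semantic clauses translate a formula, in polynomial time, into a guarded fixed point formula with three first-order variables and with atoms of $R$ as guards. The hypotheses, the two frame conditions and the failure of $A \vdash B$ are then expressed by guarded sentences with three variables.
\end{proof}

\section{Complexity}\label{sec: complexity}

We begin with the upper bound. Fix a linear sequent $A \vdash B$ with $n$ nodes. We treat the class of all frames and the class of commutative frames together.

In a given model, interpret each bound variable by the truth set of its binder. A state \emph{meets} a $\sT$-node if it satisfies it, and meets an $\sF$-node if it does not satisfy it. The sequent is invalid iff some state of some model meets both roots.

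Each modal node $o$ has a \emph{position} $i \in \{1,2,3\}$, and its successors are denoted by $o_j$ for $j \neq i$, according to the patterns
\[
o_3 \RD o_2 \ \ (i = 1), \qquad o_1 \LD o_3 \ \ (i = 2), \qquad o_1 \PR o_2 \ \ (i = 3).
\]
The semantics gives the following \emph{local clauses}.
\begin{itemize}
\item A state meets a conjunctive node iff it meets all its successors. It meets a disjunctive node iff it meets some successor.
\item A state $s$ meets an existential node $o$ of position $i$ iff there is $\langle s_1, s_2, s_3 \rangle \in R$ with $s_i = s$ such that $s_j$ meets $o_j$ for both $j \neq i$.
\item A state $s$ meets a universal node $o$ of position $i$ iff, for every $\langle s_1, s_2, s_3 \rangle \in R$ with $s_i = s$, there is $j \neq i$ such that $s_j$ meets $o_j$.
\end{itemize}
Put $\eps_1 = \eps_2 = \sT$ and $\eps_3 = \sF$, and write $-\eps$ for the sign opposite to $\eps$. The next observation is where the absence of negation is used.

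\begin{lemma}\label{lem: signs}
The successors of a non-modal node have the sign of that node. An existential node $o$ of position $i$ has sign $-\eps_i$, and $o_j$ has sign $\eps_j$. A universal node $o$ of position $i$ has sign $\eps_i$, and $o_j$ has sign $-\eps_j$.
\end{lemma}
\begin{proof}
By inspection of the three patterns. The sign changes only at denominators.
\end{proof}

\begin{lemma}\label{lem: extremal}
Let $K$ be a cluster other than an occurrence of a free variable. In a given model, regard the local clauses for $K$ as equations for the sets of states meeting the nodes of $K$, with the sets for other nodes held fixed. The actual sets form the least solution if $K$ is existential, and the greatest solution otherwise.
\end{lemma}
\begin{proof}
Successors outside $K$ contain no variable bound in $K$, so they are parameters. Complementation exchanges least and greatest fixed points. In terms of the sets of states meeting nodes, every eventuality is therefore a least fixed point and every invariant a greatest one. The binders of $K$ are all eventualities if $K$ is existential, and are all invariants otherwise. The claim is now Beki\'c's principle that nested fixed points of one kind compute the simultaneous fixed point of that kind \cite{Arnold2001}.
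\end{proof}

Suppose that $s$ meets a node $o$ of an existential cluster $K$. The \emph{stage} of $\langle o, s \rangle$ is the ordinal at which $s$ enters the component $o$ when the least solution is approximated from below. If $o$ is not modal, then $s$ meets a successor of $o$ that lies outside $K$ or has smaller stage. If $o$ is conjunctive and has a successor in $K$, we choose that one. Repeating this, we obtain a finite path that stops as soon as it reaches an existential node or leaves $K$. We call it a \emph{descent} from $o$ at $s$. All its nodes are met by $s$ and have the sign of $o$.

\begin{definition}[Types]
A \emph{type} is a set $\Gamma$ of nodes such that
\begin{itemize}
\item[(T1)] $\Gamma$ does not contain occurrences of the same free variable with both signs;
\item[(T2)] $\Gamma$ contains all successors of its conjunctive nodes, and some successor of each of its disjunctive nodes;
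\item[(T3)] each node of $\Gamma$ in an existential cluster $K$ starts a path within $\Gamma$ that ends at an existential node or outside $K$.
\end{itemize}
A triple $\langle \Gamma_1, \Gamma_2, \Gamma_3 \rangle$ of types is \emph{compatible} if, for each $i$ and each universal $o \in \Gamma_i$ of position $i$, there is $j \neq i$ with $o_j \in \Gamma_j$. In the commutative case we require this of $\langle \Gamma_2, \Gamma_1, \Gamma_3 \rangle$ as well.
\end{definition}

Number the clusters by distinct integers from $\{1, \ldots, n\}$ so that each edge between different clusters leads to a smaller number. The \emph{rank} of a node is the number of its cluster. By Definition \ref{def: linear}(a), an existential node and a universal node never have the same rank.

\begin{definition}[Demands]
A \emph{demand} of a type $\Gamma$ is a pair $\langle o, \Gamma \rangle$ with $o \in \Gamma$ existential. Let $r$ be the rank of $o$. Let $u$ be the largest rank of a universal node of $\Gamma$ whose sign is opposite to that of $o$, or $0$ if there is none. The \emph{weight} of the demand is
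\[
\langle \max(r,u),\ r \rangle .
\]
Weights are ordered lexicographically.

Let $o$ have position $i$. Consider a compatible triple $\langle \Gamma_1, \Gamma_2, \Gamma_3 \rangle$ with $\Gamma_i = \Gamma$ and $o_j \in \Gamma_j$ for both $j \neq i$. Its \emph{subdemands} are the demands of these two types $\Gamma_j$. The triple is a \emph{step} for $\langle o, \Gamma \rangle$ if no subdemand has greater weight than $\langle o, \Gamma \rangle$ and at most one has equal weight.

The \emph{good} demands form the least set that contains a demand whenever it contains all subdemands of some step for it.
\end{definition}

A \emph{finite tree frame} is a frame obtained from one state and the empty relation by finitely many additions of a triple consisting of one old state and two distinct new states, in any order.

\begin{lemma}\label{lem: sound}
If all demands of a type $\Gamma$ are good, then some state of a model on a finite tree frame meets all nodes of $\Gamma$. In the commutative case the same holds with the commutative closure of a finite tree frame.
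\end{lemma}
\begin{proof}
For each good demand, choose a step whose subdemands enter the inductive definition earlier. Start with one state labelled by $\Gamma$. For each demand of the label of a state $s$, give $s$ two new children, label them according to the chosen step, and put the resulting triple into $R$. The choice of steps ensures that this process terminates. In the commutative case, also add the triples with the first two coordinates exchanged. Let $p$ be true at $s$ iff the label $\Gamma_s$ contains an occurrence of $p$ with sign $\sT$.

We show by induction on rank that each state $s$ meets all nodes of $\Gamma_s$. For free variables this follows from (T1). Let $K$ be any other cluster that is not existential. By (T2), compatibility and the induction hypothesis, the sets $\{ s \mid o \in \Gamma_s \}$, for $o \in K$, form a postfixed point of the equations for $K$. So they are included in the greatest solution, and Lemma \ref{lem: extremal} applies.

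For an existential cluster $K$, use an inner induction on the height of $s$ in the tree. If $o \in K \cap \Gamma_s$ is existential, then the two children created for it meet the successors of $o$, by the outer or the inner induction hypothesis. So $s$ meets $o$. For any other $o \in K \cap \Gamma_s$, take a shortest path as in (T3). We already know that $s$ meets its last node, and we proceed backwards along it. A disjunctive node is met because the next node is. For a conjunctive node followed by a node of $K$, any other successor lies outside $K$ by linearity, belongs to $\Gamma_s$ by (T2), and is therefore met.

It remains to make sure that the path does not leave $K$ at a conjunctive node that also has a successor in $K$. We therefore read (T3), here and below, with the same convention as for descents: \emph{at a conjunctive node, the path takes the successor in $K$ if there is one}. Then a conjunctive node at which the path leaves $K$ has all its successors outside $K$, and is met by (T2) and the outer induction hypothesis.
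\end{proof}

\begin{lemma}\label{lem: complete}
Let $s$ be a state of a model, commutative in the commutative case, and let $\langle o, \Gamma \rangle$ be a demand. Suppose that $s$ meets all nodes of $\Gamma$, and that $\Gamma$ contains every node met by $s$ that has the sign of $o$ and smaller rank than $o$. Then $\langle o, \Gamma \rangle$ is good.
\end{lemma}
\begin{proof}
We use induction on the weight of the demand and, for equal weights, on the stage of $\langle o, s \rangle$. Let $K$ be the cluster of $o$, let $i$ be its position, and let $r, u$ be as in the definition of weight. Choose $\langle s_1, s_2, s_3 \rangle \in R$ with $s_i = s$ such that, for $j \neq i$, the state $s_j$ meets $o_j$, and does so at a smaller stage than that of $\langle o, s \rangle$ if $o_j \in K$.

For $j \neq i$, let $P_j$ be empty if $o_j \notin K$. Otherwise let $P_j$ consist of the nodes of $K$ on a descent from $o_j$ at $s_j$. The nodes of $P_j$ have sign $\eps_j$. By linearity, at most one of the two sets $P_j$ is non-empty. It contains no universal node and at most one existential node. Put $\Gamma_i = \Gamma$ and, for $j \neq i$,
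\begin{align*}
\Gamma_j = P_j &\cup \{ \text{nodes met by $s_j$ of rank less than $r$} \}\\
&\cup \{ \text{nodes met by $s_j$ of sign $-\eps_j$ and rank at most $u$} \}.
\end{align*}

\underline{Each $\Gamma_j$ is a type.} Condition (T1) holds since $s_j$ meets all nodes of $\Gamma_j$. Edges from non-modal nodes preserve the sign and do not increase the rank. So each of the last two sets in the union satisfies (T2) by the local clauses, and (T3) by the existence of descents. For the nodes of $P_j$, the chosen descent gives (T3). It also gives (T2), because their successors outside $K$ have rank less than $r$.

\underline{The triple is compatible.} For every $l \in \{1,2,3\}$, the type $\Gamma_l$ contains all nodes met by $s_l$ that have sign $-\eps_l$ and rank less than $r$. For $l = i$ this is the assumption of the lemma. For $l \neq i$ the same is true of such nodes of rank at most $u$.

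Let $e \in \Gamma_k$ be universal of position $k$, and hence of sign $\eps_k$. Since $s_k$ meets $e$, there is $l \neq k$ such that $s_l$ meets $e_l$. The node $e_l$ has sign $-\eps_l$, and its rank is at most that of $e$. If $k \neq i$, then $e$ has rank less than $r$ by the definition of $\Gamma_k$. If $k = i$, then $e$ has rank at most $u$, and $l \neq i$. In both cases $e_l \in \Gamma_l$. In the commutative case, the same argument applies to $\langle s_2, s_1, s_3 \rangle$, because $\eps_1 = \eps_2$.

\underline{The triple is a step.} Let $\langle o', \Gamma_j \rangle$ be a subdemand, with associated numbers $r'$ and $u'$.

Suppose that $o'$ has sign $-\eps_j$. The universal nodes of $\Gamma_j$ of sign $\eps_j$ have rank less than $r$, so $u' < r$. Moreover, $r' < r$ or $r' \leq u$. We have $r' \neq u$, since $u$ is $0$ or the rank of a universal node. Hence $\max(r',u') < \max(r,u)$, and the weight decreases.

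Suppose that $o'$ has sign $\eps_j$. Then $r' \leq r$ and $u' \leq \max(r-1,u)$, so the first component of the weight does not increase. The second component decreases unless $o' \in P_j$, in which case it is unchanged. This exception applies to at most one subdemand.

\underline{All subdemands are good.} By the definition of $\Gamma_j$, each subdemand $\langle o', \Gamma_j \rangle$ satisfies the assumptions of the lemma at $s_j$. Either its weight is smaller than that of $\langle o, \Gamma \rangle$, or the weights are equal and $o' \in P_j$. In the latter case $\langle o', s_j \rangle$ has smaller stage than $\langle o, s \rangle$. So the induction hypothesis applies.
\end{proof}

\begin{proposition}\label{prop: upper}
Validity of linear sequents, over all frames or over commutative frames, is in \PS. A linear sequent that is invalid over all frames fails on a finite tree frame.
\end{proposition}
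\begin{proof}
If a state refutes $A \vdash B$, then the set of all nodes it meets is a type containing both roots, and all its demands are good by Lemma \ref{lem: complete}. Conversely, any type with these properties yields a countermodel by Lemma \ref{lem: sound}. This proves the second claim. For the first, it suffices to guess such a type and check its demands one at a time.

To check a demand, guess a step for it. Being a step can be verified in polynomial time. Check the subdemands of smaller weight recursively, one after another. If there is a subdemand of equal weight, replace the current demand by it and repeat, reusing the same space. Otherwise return. This procedure has a successful terminating run iff the demand is good.

There are at most $n^2$ weights, so the recursion has depth at most $n^2$. Each level stores $O(n)$ bits. Invalidity is thus decidable in nondeterministic polynomial space, and Savitch's theorem \cite{Savitch1970} gives the result.
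\end{proof}

\begin{corollary}
$\ID$ is sound and weakly complete for finite tree frames, and so is $\MU$ restricted to $\cL_{reg}$.
\end{corollary}
\begin{proof}
Combine Propositions \ref{prop: regular} and \ref{prop: upper} with Theorem \ref{thm: completeness} and Remark \ref{rem: sedlar}.
\end{proof}

Two triples of a tree frame share at most one state. In particular, $\ID$ is complete for finite frames in which composition is a partial function.

We turn to lower bounds. Alternating polynomial space equals \EX\ \cite{Chandra1981}. By the usual encoding of configurations, the computation of an alternating polynomial space machine on a given input can be presented as the following game. Configurations are words in $\Sigma^m$, where $\Sigma$ is a fixed alphabet and $m$ is polynomial in the length of the input. There is an initial word $c_0$. In each round the first player picks $a \in \{0,1\}$, the second player then picks $b \in \{0,1\}$, and the current word $c$ is replaced by $f_{ab}(c)$. The $k$th letter of $f_{ab}(c)$ is determined by the letters of $c$ at distance at most one from place $k$. The first letter of a word determines whether it is accepting, rejecting or neither. Every play from $c_0$ reaches an accepting or a rejecting word, and stops there. The input is accepted iff the first player can force an accepting word. For a deterministic machine the four maps $f_{ab}$ coincide.

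Take variables $p_{k,\sigma}$ for $1 \leq k \leq m$ and $\sigma \in \Sigma$, and further variables $e_{ab}, q, y, z$. Put
\[
\Cf = \bigwedge_k \bigvee_\sigma p_{k,\sigma}, \qquad \Cf_{ab} = e_{ab} \land \Cf .
\]
Let $I$ be the conjunction of all $p_{k,\sigma} \LD \bot$ such that $\sigma$ is not the $k$th letter of $c_0$. Let $J$ be the conjunction of the following formulas:
\begin{itemize}
\item $p_{1,\sigma} \LD \bot$, for each rejecting letter $\sigma$;
\item $p_{1,\sigma} \LD q$, for each letter $\sigma$ that is not accepting;
\item $\alpha \LD ((e_{ab} \land p_{k,\sigma}) \LD \bot)$, whenever $\alpha$ is a conjunction of variables specifying one letter for each place at distance at most one from $k$, and $\sigma$ differs from the letter that $f_{ab}$ then puts at $k$.
\end{itemize}
Finally, put
\[
G = I \land J \land \top \LDI J, \qquad
E(x) = q \land (\Cf_{00} \LD x \lor \Cf_{01} \LD x) \land (\Cf_{10} \LD x \lor \Cf_{11} \LD x).
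\]
The following sequents can be computed from the input in polynomial time:
\begin{align}
G &\vdash \Cf_{00} \LDI q, \label{eq: det}\\
G &\vdash \Cf \LD \nu x.E(x), \label{eq: branch}\\
G \land \top \LDI \big( z \land (z \land E(y)) \LD y \big) &\vdash \Cf \LD y. \label{eq: refl}
\end{align}

\begin{lemma}\label{lem: lower}
In the case of \eqref{eq: det}, assume that the machine is deterministic.
\begin{itemize}
\item[(a)] If the input is accepted, then each of the three sequents fails on a reflexive commutative frame.
\item[(b)] If \eqref{eq: det} or \eqref{eq: branch} fails on some frame, or \eqref{eq: refl} fails on a reflexive frame, then the input is accepted.
\end{itemize}
\end{lemma}
\begin{proof}
(a) Take the finite tree of plays that follow a winning strategy. For \eqref{eq: det}, take instead the single play with all moves $00$. The model has a state $s_*$ and two states $s_w, t_w$ for each vertex $w$ of the tree. Put $R t_w s_{w'} s_w$, where $w'$ is the parent of $w$, or $*$ if $w$ is the root. Then close $R$ under reflexivity and commutativity.

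The state $t_w$ satisfies exactly the variables $p_{k,\sigma}$ describing the word at $w$, and the variable $e_{ab}$ of the move leading to $w$. At the root we use $e_{00}$. No $s$-state satisfies any $p_{k,\sigma}$ or $e_{ab}$. Let $z$ hold at all $s$-states, $q$ at all $s$-states except those of the leaves, and $y$ at $s_*$ only.

The only added triples with an $s$-state in the middle are the reflexive ones. It follows that $J$ holds at all $s$-states and $G$ holds at $s_*$. Since $q$ fails at the end of the play, $s_*$ refutes \eqref{eq: det}. For the strategy tree, induction from the leaves shows that $\nu x.E(x)$ fails at each $s_w$, so $s_*$ refutes \eqref{eq: branch}. Also $E(y)$ fails at each $s_w$. So $z \land E(y)$ can hold only at $s_*$, where $y$ holds. Hence $(z \land E(y)) \LD y$ holds at all $s$-states, and $s_*$ refutes \eqref{eq: refl}.

(b) Let $s_*$ refute the sequent. Call a state reachable if it is obtained from $s_*$ by zero or more steps from $s$ to $s'$ with $Rtss'$ for some $t$. All reachable states satisfy $J$. Say that $s$ \emph{records} the word $c$ if $Rts's$ for some reachable $s'$ and some $t$ satisfying all variables that describe $c$. In that case $J$, evaluated at $s'$, shows the following:
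\begin{itemize}
\item[(i)] $c$ is not rejecting;
\item[(ii)] if $s \nvDash q$, then $c$ is accepting;
\item[(iii)] if $Rt'ss''$ and $t' \vDash \Cf_{ab}$, then $s''$ records $f_{ab}(c)$.
\end{itemize}
For (iii), note that $t'$ satisfies some $p_{k,\sigma}$ for each $k$, and $J$ excludes all incorrect letters. In the same way, $I$ ensures that $s$ records $c_0$ whenever $Rts_*s$ and $t \vDash \Cf$.

For \eqref{eq: det}, the states on a path refuting $\Cf_{00} \LDI q$ record successive configurations. None of these is rejecting and the last is accepting, so the input is accepted.

For \eqref{eq: branch} let $X = \nu x.E(x)$, and for \eqref{eq: refl} let $X = y$. At each state $s$ that records a word, $E(X)$ implies $X$. In the first case this is the fixed point property. In the second it follows from the antecedent and $Rsss$. Some state refuting $X$ records $c_0$. If a state refuting $X$ records a non-accepting word $c$, then it refutes $E(X)$ and satisfies $q$. By (iii), there is $a$ such that both $f_{a0}(c)$ and $f_{a1}(c)$ are recorded by states refuting $X$. By (i), choosing such an $a$ in each round avoids rejection. Since all plays end, the first player wins.
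\end{proof}

\begin{theorem}\label{thm: pspace}
Over all frames, and also over commutative frames, validity is \PS-complete for sequents of $\cL_1$, for sequents of $\cL_{reg}$, and for linear sequents. In particular, provability in $\ID$ is \PS-complete, with or without weak commutativity.
\end{theorem}
\begin{proof}
Propositions \ref{prop: regular} and \ref{prop: upper} give the upper bound. Lemma \ref{lem: lower} reduces every language in \PS\ to invalidity of the $\cL_1$-sequents \eqref{eq: det}, and \PS\ is closed under complement. Provability coincides with validity by Remark \ref{rem: sedlar}.
\end{proof}

\begin{theorem}\label{thm: exp}
The following problems are \EX-complete:
\begin{itemize}
\item[(a)] validity of sequents of $\cL_1$ over reflexive frames, or over reflexive commutative frames; equivalently, provability in $\ID$ with weak contraction, without or with weak commutativity;
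\item[(b)] for each $\Xi$, validity of tame sequents over $\Xi$-frames, already in the extension of $\cL_1$ by the single connective
\[
\nu x.\big( B \land (A_1 \LD x \lor A_2 \LD x) \land (A_3 \LD x \lor A_4 \LD x) \big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
Theorem \ref{thm: decidable} gives the upper bounds. The lower bounds follow from Lemma \ref{lem: lower}, using \eqref{eq: refl} for (a) and the tame sequent \eqref{eq: branch} for (b).
\end{proof}

\section{Conclusion}\label{sec: conclusion}

Although its axioms resemble those of PDL, the logic of iterative division is \PS-complete and is determined by finite trees. Theorem \ref{thm: exp} shows what the upper bound depends on. A reflexive triple lets a formula that must be true at a state impose a falsity requirement on that same state, which undoes the separation of signs behind Lemma \ref{lem: complete}. Sequent \eqref{eq: branch} satisfies condition (a) of Definition \ref{def: linear}, so condition (b) cannot be omitted unless $\PS = \EX$.

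Completeness extends further than the \PS\ bound, since it tolerates branching, alternation, hypotheses and weak contraction. It does not extend to all of $\cL_\mu$. The valid sequents of that language form a decidable set, but Proposition \ref{prop: limits} shows that the usual induction rules do not prove all of them. We leave open whether finitely many natural negation-free rules can close this gap. We also leave open the exact complexity of $\cL_1$ extended by the Kleene plus of Example \ref{ex: plus}. Every problem in that language is tame, so it is axiomatized by Theorem \ref{thm: completeness}, and its validity problem is \PS-hard and in \EX.

\end{document}
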